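\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\re}{\mathbb{R}}
\DeclareMathOperator{\inter}{int}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A short proof of projective contraction\\ for strictly path-complete positive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forni, Jungers and Sepulchre showed that a strictly path-complete positive switching system contracts the Hilbert metrics of its (closed) cones. Their theorem is derived here from the definitions, by compactness and one use of the inequality between arithmetic and geometric means. Two complements follow, neither of which is needed for that proof. The first recovers Birkhoff's optimal rate. The second shows that their algorithm for finding a common cone terminates, for invertible matrices with dominant eigenvalues and no common invariant subspace, although the cone it returns may miss the prescribed rate.
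\end{abstract}

\section{Introduction}

A linear system is positive when it leaves a cone invariant. \citet{FJS} extended this notion to switching systems driven by a finite automaton: each state of the automaton carries a cone, and each transition maps the cone of its source into the cone of its target. Their main theorem (Theorem~3 of that paper) states that no transition expands the Hilbert metric, and that all transitions contract it at a common rate $\gamma<1$ when the inclusions are strict. Their proof adapts the proof of Hopf's oscillation inequality by \citet{Bauer} to two cones, and then passes from oscillations to distances as in \citet{BushellA,BushellB}.

For a single transition, the statement is a form of the contraction theorem of \citet{Birkhoff}, which has many elementary proofs. The usual route reduces it to a linear fractional function of one variable, which is then studied by calculus. \citet{EN} and \citet{Kritchevski} reduce to $2\times2$ matrices. \citet{Liverani} and \citet{Viana} estimate an integral, the latter with the rate $1-e^{-D}$, where $D$ is the projective diameter of the image. \citet{CF}, following \citet{Dubois}, minimize a cross-ratio. These reductions involve \emph{both} edges of a planar section of the cone.

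The present paper observes that \emph{one} edge is enough. Comparing it with one of the two given vectors yields a linear inequality, and replacing an arithmetic mean by a geometric mean turns that inequality into the theorem. There is no oscillation inequality, no linear fractional function, and nothing to differentiate, integrate or optimize.

The closest earlier argument known to us is the proof of the concave Perron theorem in \citet[Chapter~2]{Krause}, and the idea of concluding by concavity of the logarithm should be credited to it. That proof works in the orthant, normalizes vectors to the simplex, and estimates the two halves of the Hilbert metric in turn. The proof below compares the two vectors without normalizing them, makes a single estimate, and applies to any two cones. Its linear inequality is the analog of the classical averaging estimate for Markov chains \citep[Chapter~4]{KS}.\footnote{The arguments of Eveson and Nussbaum, Liverani, Viana, Krause, and Kemeny and Snell are described from memory. No proof below relies on them.} The contraction rates obtained here are not new; the contribution is the argument.

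Sections~\ref{sec:pos} and~\ref{sec:path} fix the definitions. Section~\ref{sec:main} proves the main theorem and then discusses the optimal rate. Section~\ref{sec:algo} treats the algorithmic theorem of \citet{FJS}, one clause of which has to be corrected.

\section{Positivity and the Hilbert metric}\label{sec:pos}

A \emph{cone} $\cK\subseteq\re^n$ is taken to be closed, convex, pointed and solid. We write $x\le_\cK y$ for $y-x\in\cK$.

\begin{definition}
For $x\in\cK$ and $y\in\cK\setminus\{0\}$, let
\[
m_\cK(x|y):=\sup\{\mu\mid \mu y\le_\cK x\},\qquad
M_\cK(x|y):=\inf\{\lambda\mid x\le_\cK\lambda y\},
\]
with $\inf\emptyset=\infty$. The \emph{Hilbert metric} between nonzero $x,y\in\cK$ is
\[
d_\cK(x,y):=\log\frac{M_\cK(x|y)}{m_\cK(x|y)}\in[0,\infty].
\]
As usual, $d_\cK(0,0):=0$, and $0$ is at infinite distance from any other vector.
\end{definition}

The distance is unchanged by positive scalings of $x$ and $y$. Since $\cK$ is closed, the supremum and the infimum are attained when finite. Subtracting a multiple of $y$ from $x$ simply shifts them: if $x-cy\in\cK$, then
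\begin{equation}\label{eq:shift}
m_\cK(x-cy|y)=m_\cK(x|y)-c,\qquad M_\cK(x-cy|y)=M_\cK(x|y)-c .
\end{equation}

A matrix $A$ is \emph{positive} from $\cK$ to $\cK'$ if $A\cK\subseteq\cK'$. It is \emph{strictly positive} if $A(\cK\setminus\{0\})\subseteq\inter\cK'$.\footnote{Closedness and the removal of the origin are implicit in \citet{FJS}, where strict positivity sends the boundary into the interior. Without closedness, the identity would be strictly positive on the open orthant together with the origin.} Its \emph{projective diameter} is
\[
D(A;\cK,\cK'):=\sup\{d_{\cK'}(Au,Av)\mid u,v\in\cK\setminus\{0\}\}.
\]
An inequality $d_{\cK'}(Ax,Ay)\le\gamma\, d_\cK(x,y)$ imposes no condition when $d_\cK(x,y)=\infty$, even if $\gamma=0$.

\section{Path-complete positivity}\label{sec:path}

A \emph{constrained switching system} has the form $x(k+1)=A_{\sigma(k)}x(k)$, where the matrices $A_\sigma\in\re^{n\times n}$ are indexed by a finite alphabet $\Sigma$ and the admissible switching sequences form a regular language. A finite automaton $(Q,\Sigma,\delta)$ that generates this language is called \emph{path-complete}. Its transitions are written $i\stackrel{\sigma}{\to}j\in\delta$.

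\begin{definition}[\citealp{FJS}]
The system is \emph{(strictly) path-complete positive} with respect to cones $\{\cK_q\mid q\in Q\}$ if $A_\sigma$ is (strictly) positive from $\cK_i$ to $\cK_j$ for every $i\stackrel{\sigma}{\to}j\in\delta$.
\end{definition}

We denote by $D$ the largest of the finitely many diameters $D(A_\sigma;\cK_i,\cK_j)$, for $i\stackrel{\sigma}{\to}j\in\delta$.

\section{The contraction of path-positive systems}\label{sec:main}

\subsection{The main theorem}

\begin{thm}\label{thm:main}
Let a constrained switching system be path-complete positive with respect to $\{\cK_q\mid q\in Q\}$. Then every transition $i\stackrel{\sigma}{\to}j$ satisfies
\begin{equation}\label{eq:main}
d_{\cK_j}(A_\sigma x,A_\sigma y)\le\gamma\, d_{\cK_i}(x,y)\qquad\forall x,y\in\cK_i
\end{equation}
with $\gamma=1$. If the system is strictly path-complete positive, then $D<\infty$ and \eqref{eq:main} holds with $\gamma=1-e^{-D}<1$.
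\end{thm}

\begin{proof}
Fix a transition, write $A=A_\sigma$, and take nonzero $x,y\in\cK_i$ at finite distance, the other cases being trivial. Put $m=m_{\cK_i}(x|y)$ and $M=M_{\cK_i}(x|y)$. Positivity gives $mAy\le_{\cK_j}Ax\le_{\cK_j}MAy$. If $Ay=0$, then $Ax=0$ and we are done. Otherwise $m'=m_{\cK_j}(Ax|Ay)$ and $M'=M_{\cK_j}(Ax|Ay)$ satisfy
\begin{equation}\label{eq:nested}
0<m\le m'\le M'\le M,
\end{equation}
which proves \eqref{eq:main} with $\gamma=1$.

In the strict case, $A$ maps the unit vectors of $\cK_i$ onto a compact subset of $\inter\cK_j$. Hence there is $\eta>0$ with $Au-\eta Av\in\cK_j$ for all unit vectors $u,v\in\cK_i$. Exchanging $u$ and $v$, we get $d_{\cK_j}(Au,Av)\le\log\eta^{-2}$. This applies to each transition, so $D<\infty$. Put $\varepsilon=e^{-D}\in(0,1]$.

The vector $z=x-my$ lies in $\cK_i$, so $m_{\cK_j}(Az|Ay)\ge\varepsilon M_{\cK_j}(Az|Ay)$ by the definition of $D$ (both sides vanish if $z=0$). By \eqref{eq:shift}, this reads
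\[
m'-m\ \ge\ \varepsilon\,(M'-m).
\]
The weighted inequality of arithmetic and geometric means gives
\[
m'\ \ge\ \varepsilon M'+(1-\varepsilon)m\ \ge\ (M')^{\varepsilon}\,m^{1-\varepsilon}.
\]
Therefore $M'/m'\le(M'/m)^{1-\varepsilon}\le(M/m)^{1-\varepsilon}$. Taking logarithms proves \eqref{eq:main} with $\gamma=1-\varepsilon$.
\end{proof}

This completes the proof of the main theorem. In the strict case, two trajectories that start in $\cK_{q(0)}\setminus\{0\}$ and follow the same path $q(0),q(1),\dots$ are at distance at most $D$ after one step. After $k\ge1$ steps their distance is thus at most $\gamma^{k-1}D$.

\subsection{The optimal rate}

Theorem~3 of \citet{FJS} asserts only that some $\gamma<1$ exists. The best value is obtained by using the second edge $My-x$ as well. The cross-ratio below is Birkhoff's, and hyperbolic sines also appear in \citet{CF}. Here convexity and the inequality of means replace the minimization carried out there.

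\begin{prop}[Birkhoff's formula]\label{prop:sharp}
Let $A$ map $\cK\setminus\{0\}$ into $\cK'\setminus\{0\}$, and put $\Delta=D(A;\cK,\cK')$. The smallest $\gamma\ge0$ such that $d_{\cK'}(Ax,Ay)\le\gamma\,d_\cK(x,y)$ on $\cK$ is $\tanh(\Delta/4)$, where $\tanh\infty=1$.
\end{prop}

\begin{proof}
Keep the notation of \eqref{eq:nested}, and split $d=\log(M/m)$ as $a+d'+b$, where
\[
a=\log(m'/m),\qquad d'=\log(M'/m'),\qquad b=\log(M/M').
\]
To show $d'\le\tanh(\Delta/4)\,d$ we may assume $d'>0$ and $\Delta<\infty$. Then $u=x-my$ and $v=My-x$ are nonzero vectors of $\cK$. For $s\ge0$, the vector $Au-sAv=(1+s)Ax-(m+sM)Ay$ lies in $\cK'$ exactly when $m+sM\le(1+s)m'$. Treating $Av-sAu$ in the same way, we find
\[
m_{\cK'}(Au|Av)=\frac{m'-m}{M-m'},\qquad m_{\cK'}(Av|Au)=\frac{M-M'}{M'-m}.
\]
The product of these numbers is $\exp(-d_{\cK'}(Au,Av))\ge e^{-\Delta}$. Write each difference as $p-q=2\sqrt{pq}\,\sinh(\frac12\log\frac pq)$. The square roots cancel, and
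\[
e^{-\Delta}\le\frac{\sinh\frac a2\,\sinh\frac b2}{\sinh\frac{a+d'}2\,\sinh\frac{b+d'}2}
\le\frac{ab}{(a+d')(b+d')}=\frac{ab}{ab+dd'}\le\Big(\frac{d-d'}{d+d'}\Big)^2 .
\]
The second inequality uses the convexity of $\sinh$ on $[0,\infty)$, and the last uses $4ab\le(a+b)^2=(d-d')^2$. Solving for $d'$ gives $d'\le\tanh(\Delta/4)\,d$.

Conversely, let $\gamma$ be a valid rate and take any $u,v\in\inter\cK$. By \eqref{eq:nested}, $d_{\cK'}(Au,Av)=2\log r$ for some finite $r\ge1$. Scale $v$ so that $m_{\cK'}(Av|Au)=1/r$ and $M_{\cK'}(Av|Au)=r$. For $y=u+v$ we then have $m_{\cK'}(Av|Ay)=1/(1+r)$ and $M_{\cK'}(Av|Ay)=r/(1+r)$. For $h>0$, the vector $x=y+hv$ satisfies $y\le_\cK x\le_\cK(1+h)y$, so
\[
\log\frac{1+r+hr}{1+r+h}=d_{\cK'}(Ax,Ay)\le\gamma\log(1+h).
\]
Dividing by $h$ and letting $h\to0$ yields $\gamma\ge\frac{r-1}{r+1}=\tanh(\frac14d_{\cK'}(Au,Av))$. This extends to nonzero boundary vectors $u,v$. Indeed, $\cK'$ is closed, so on nonzero pairs $m_{\cK'}$ is upper semicontinuous and $d_{\cK'}(p,q)=-\log m_{\cK'}(p|q)-\log m_{\cK'}(q|p)$ is lower semicontinuous.
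\end{proof}

\begin{example}
Example~1 of \citet{FJS} has $A_0=\mathrm{diag}(5,1)$, $A_1=\mathrm{diag}(1,3)$, $\cK_0=\{|x_2|\le x_1\}$ and $\cK_1=\{|x_2|\le x_1/4\}$. Along the transitions $0\stackrel{0}{\to}1$, $1\stackrel{0}{\to}1$ and $1\stackrel{1}{\to}0$, the slope of the image cone is a fraction $\theta=\frac45,\frac15,\frac34$ of the slope of the target cone. The diameter is $2\log\frac{1+\theta}{1-\theta}$, so $e^D=81$. Theorem~\ref{thm:main} gives $\gamma=80/81$, and Proposition~\ref{prop:sharp} gives the optimal $\gamma=4/5$.
\end{example}

\section{The algorithm for a common cone}\label{sec:algo}

Theorem~10 of \citet{FJS} concerns the search for a single cone that is \emph{$\gamma$-contracting}, meaning that it is invariant and satisfies \eqref{eq:main} for every $A_\sigma$. We call a set \emph{strictly invariant} if every $A_\sigma$ maps its nonzero vectors into its interior.

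\subsection{Inner bounds}

Let $n\ge2$. As in that theorem, assume that the $A_\sigma$ are invertible and have no common invariant subspace other than $\{0\}$ and $\re^n$. The algorithm also presupposes that each $A_\sigma$ has a simple eigenvalue $\lambda_\sigma>0$ that exceeds the others in modulus. Let $v_\sigma$ and $w_\sigma$ be corresponding right and left eigenvectors, and let $\cN_\sigma=w_\sigma^\perp$.

Given $0<\gamma<1$, choose $\rho\ge\exp(4\tanh^{-1}\gamma)$. Let $\cC_0$ be the conic hull of the $v_\sigma$, signed so that $w_1^Tv_\sigma\ge0$. For $t=0,1,\dots$ the algorithm proceeds as follows.
\begin{enumerate}
\item If $\cC_t\cap\cN_\tau\ne\{0\}$ for some $\tau\in\Sigma$, return NO.
\item If $\cC_t$ is strictly invariant, return $\cC_t$.
\item Let $\cC_{t+1}$ be the conic hull of $\cC_t$, its images $A_\sigma\cC_t$, and the vectors $\rho A_\sigma y-A_\sigma x$. Here $\sigma,\tau$ range over $\Sigma$, and $x,y$ range over the extreme rays of $\cC_t$, scaled when possible so that $A_\sigma y-A_\sigma x\in\cN_\tau$.
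\end{enumerate}
The $v_\sigma$ do not span a single line, so $\cC_t\setminus\{0\}$ is connected. Once step~1 is passed, each $w_\tau$ therefore has constant sign on $\cC_t\setminus\{0\}$. In particular, the polyhedral set $\cC_t$ is then pointed and generated by its extreme rays.

\subsection{Termination and accuracy}

The first half of the next proof follows the inner bound argument of \citet{FJS}. The second half replaces their discussion of vertices and faces of the limit cone by a bilinear inclusion.

\begin{thm}\label{thm:algo}
Under the above assumptions, the algorithm stops after finitely many steps. If it returns NO, there is no common $\gamma$-contracting cone. Otherwise it returns a common $\gamma'$-contracting cone for some $\gamma'<1$.
\end{thm}

\begin{proof}
The last claim is Theorem~\ref{thm:main} for an automaton with one state.

Suppose that $\cK$ is $\gamma$-contracting. By Proposition~\ref{prop:sharp}, $D(A_\sigma;\cK,\cK)\le\log\rho$. The invertible matrix $A_\sigma$ preserves $\inter\cK$, and a vector at finite distance from an interior point is interior, so $\cK$ is strictly invariant. For $z\in\cK$, the limit
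\[
\lim_{k\to\infty}\lambda_\sigma^{-k}A_\sigma^kz=\frac{w_\sigma^Tz}{w_\sigma^Tv_\sigma}\,v_\sigma
\]
belongs to $\cK$. As $\cK$ is solid and pointed, suitable signs give $v_\sigma\in\cK$ and $w_\sigma^Tz\ge0$ on $\cK$. Then $w_\sigma^Tz=\lambda_\sigma^{-1}w_\sigma^TA_\sigma z>0$ for $z\in\cK\setminus\{0\}$, because $A_\sigma z$ is interior. Thus $\cK\cap\cN_\sigma=\{0\}$, and $\cC_0\subseteq\cK$ after replacing $\cK$ by $-\cK$ if necessary. If nonzero $x,y\in\cK$ satisfy $w_\tau^TA_\sigma x=w_\tau^TA_\sigma y$, then $m_\cK(A_\sigma x|A_\sigma y)\le1$. Hence $M_\cK(A_\sigma x|A_\sigma y)\le\rho$, that is, $\rho A_\sigma y-A_\sigma x\in\cK$. By induction $\cC_t\subseteq\cK$, and NO is never returned.

For termination, we no longer assume that $\cK$ exists. Suppose that the algorithm runs forever, and sign each $w_\tau$ to be positive on all the sets $\cC_t\setminus\{0\}$. The closure $\cC$ of $\bigcup_t\cC_t$ is convex and invariant. It is solid, since its span is invariant. Moreover, for all $\sigma,\tau$,
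\begin{equation}\label{eq:bilinear}
\rho\,(w_\tau^TA_\sigma x)\,A_\sigma y-(w_\tau^TA_\sigma y)\,A_\sigma x\in\cC\qquad\forall x,y\in\cC .
\end{equation}
Indeed, step~3 gives this on the extreme rays of each $\cC_t$, and the expression is bilinear in $(x,y)$.

Fix $x\in\inter\cC$, so that $A_\sigma x\in\inter\cC$ and $w_\tau^TA_\sigma x>0$. By \eqref{eq:bilinear}, $A_\sigma y$ is interior as soon as $w_\tau^TA_\sigma y>0$ for some $\tau$. Hence
\[
A_\sigma\cC\subseteq\inter\cC\cup F,\qquad F:=\cC\cap\textstyle\bigcap_\tau\cN_\tau .
\]
The set $A_\sigma F$ lies in $\cN_\sigma$, which misses $\inter\cC$, so $A_\sigma F\subseteq F$. The span of $F$ is thus a proper common invariant subspace, and $F=\{0\}$. Consequently the images of the unit vectors of $\cC$ under the $A_\sigma$ form a compact subset of $\inter\cC$.

Each point of $\inter\cC$ is interior to a simplex with vertices in $\bigcup_t\cC_t$, so the increasing open sets $\inter\cC_t$ cover $\inter\cC$. One of them contains the compact subset. That $\cC_t$ is strictly invariant and step~2 stops the algorithm, a contradiction.
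\end{proof}

Theorem~\ref{thm:algo} is weaker than Theorem~10 of \citet{FJS} in one respect. That theorem also asserts that the returned cone is $\gamma$-contracting whenever such a cone exists. This clause fails for the algorithm as printed, which stops at the first strictly invariant inner bound.

\begin{example}
Take $\gamma=3/5$, $\rho=\exp(4\tanh^{-1}\gamma)=16$, and
\[
A_1=\begin{bmatrix}3&1\\0&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&0\\1&3\end{bmatrix}.
\]
These matrices have no common eigenvector, and $w_1=(2,1)$, $w_2=(1,2)$. For $c>2$, let $\cL_c$ be the cone generated by $(c,-1)$ and $(-1,c)$. It meets $\cN_1$ and $\cN_2$ only at the origin. In the coordinates $(x_1+cx_2,\,cx_1+x_2)$ it is the orthant, and $A_1$ sends its generators to $(2c-1,\,3c^2-c-1)$ and $(c^2+c-3,\,c^2-2c)$. By symmetry, $\cL_c$ is strictly invariant for both matrices, with diameter $D_c$ given by
\[
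e^{D_c}=\frac{(3c^2-c-1)(c^2+c-3)}{(2c-1)(c^2-2c)}.
\]
Since $e^{D_4}=731/56<16$, Proposition~\ref{prop:sharp} shows that $\cL_4$ is $\gamma$-contracting.

The algorithm starts from $\cC_0=\re^2_+$, which is not strictly invariant. The only rays that step~3 adds outside $\cC_0$ are those of $(46,-2)$, $(47,-1)$ and their mirror images. It therefore returns $\cC_1=\cL_{23}$. But $e^{D_{23}}>39$, so this cone is not $\gamma$-contracting.
\end{example}

\section{Conclusions and further directions}

The projective contraction of a strictly path-complete positive system follows from a bound on a single distance, between $A(x-my)$ and $Ay$. Finite dimension and finiteness of the automaton serve only to make $D$ finite, so the same proof covers any family of transitions with uniformly bounded diameters and nonzero images. The algorithm of \citet{FJS} certifies either contraction at some rate or the absence of a cone with the prescribed rate. We have not settled whether a modified algorithm can always attain the prescribed rate when it is feasible.

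\end{document}
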